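# Robust $k$-Median by Local Search: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of robust $k$-median consists of a metric space $(V,d)$ and $m$ client sets $S_1,\dots,S_m\subseteq V$. It asks for a set $F$ of $k$ facilities minimizing
$$\max_{i\in[m]}\ \sum_{j\in S_i} d(j,F).$$
Anthony, Goyal, Gupta and Nagarajan proved that this problem has a combinatorial $O(\log m+\log k)$-approximation algorithm. We give a simpler proof, which also removes the dependence on $k$. The algorithm is single-swap local search on the $\ell_p$ norm of the $m$ costs, with $p\approx\log m$. It is deterministic, and it needs no guess of the optimum, no weights and no preprocessing. The analysis is the standard one for $k$-median local search plus one telescoping inequality. That inequality also gives a short proof of the same authors' robust guarantee for monotone location problems with computable increments and the projection property.

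## 1 Introduction

Let $(V,d)$ be a metric space on $n$ points, and let $1\le k\le n$. In the $k$-median problem, serving clients $S\subseteq V$ from facilities $F\subseteq V$ costs
$$\Phi(F\mid S)=\sum_{j\in S}d(j,F),\qquad\text{where } d(j,F)=\min_{f\in F}d(j,f).$$
Facilities must often be placed before the demand is known. In the *robust* version of the problem, any one of the *scenarios* $S_1,\dots,S_m$ may occur, and we seek a set $F$ of size $k$ minimizing $\max_i\Phi(F\mid S_i)$. When the sets $S_i$ are demographic groups, the problem is called *socially fair $k$-median*.

Anthony, Goyal, Gupta and Nagarajan [2] gave a combinatorial $O(\log m+\log k)$-approximation. Their algorithm guesses the optimum and opens all of $V$. It then closes facilities one at a time, guided by multiplicative weights on the scenarios, and excludes any step that is too expensive for some scenario. Four lemmas lead to the ratio $O(\log m+\log n)$. A further filtering step, stated there without proof, replaces $n$ by $mk$. We show that the theorem can be proved without the guess, the weights, the exclusion rule or the filtering.

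### 1.1 Our Results and Techniques

Our first result implies the main theorem of [2] (Theorem 1.1 there).

**Theorem 1.1 (Robust $k$-Median).** *On every finite metric space, robust $k$-median has a deterministic, combinatorial, polynomial-time algorithm with approximation ratio $25\lceil\log_2(2m)\rceil$.*

The algorithm swaps one facility at a time, for as long as this noticeably lowers the sum of the $p$-th powers of the scenario costs.

To analyze it, take a scenario that pays $c$ now and $c^*$ in the optimum. Over the usual $k$ test swaps, it saves $c$ in total and is charged at most $5c^*$ in total. We show that, after taking $p$-th powers, the savings are worth at least $c^p$ and the charges at most $(c+5c^*)^p-c^p$. This holds however they are spread over the swaps. So the savings win once $c$ exceeds a constant times $pc^*$.

The inequality that bounds the charges also yields the robust half of the general framework of [2] (Theorem 1.2 there, made precise in Theorems 3.1 and 3.2). The properties (P1) and (P2) are recalled in Section 3.

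**Theorem 1.2 (General Framework).** *Let $\Phi\ge0$ be a location objective that does not increase when facilities are added. Suppose that it has efficiently computable increments (P1) and the $\alpha$-projection property (P2), where $\alpha\ge1$. Then*

- *its robust version has an $O(\alpha(\log n+\log m))$-approximation algorithm, and*
- *its stochastic version has an $O(\alpha\log n)$-approximation algorithm.*

We do not revisit the applications of this framework in [2], or the hardness result there for stochastic $k$-center.

**Roadmap.** Section 2.1 gives intuition on the uniform metric. Section 2.2 contains the whole proof of Theorem 1.1, and Section 3 proves Theorem 1.2. Apart from elementary calculus, the only outside fact we use is the triangle inequality for the $\ell_p$ norm.

### 1.2 Other Related Work

Arya et al. [3] showed that single-swap local optima are $5$-approximate for ordinary $k$-median. They obtained polynomial running time by accepting only large improvements, as we do.

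The closest work to ours is that of Gupta and Tangwongsan [8]. Our Lemma 2.1 restates their version of the test swaps (see also Kanungo et al. [9]), and we include its proof. They also proved that local search is a $5p$-approximation for the $\ell_p$ norm of the individual client distances, and took $p=\log n$ to handle $k$-center. This is the case in which every scenario is a single client, so that the potential is a sum over clients. What we add is inequality (2.1), which covers arbitrary overlapping scenarios, where the potential is no longer such a sum.

Lemma 2.2 is the telescoping step familiar from greedy load balancing in the $\ell_p$ norm [4]; see also [10]. The reverse greedy method of Section 3 is due to Chrobak, Kenyon and Young [7], and was adapted to many scenarios in [2].

Abbasi, Bhaskara and Venkatasubramanian [1] considered local search on the min-max objective itself, and showed that its local optima can be arbitrarily bad. Makarychev and Vakilian [11] obtained the ratio $O(\log m/\log\log m)$, which is better than ours. Their algorithm is not combinatorial: it guesses the optimum, solves a strengthened linear program, sparsifies the instance and rounds at random. Chlamtáč, Makarychev and Vakilian [6] extended this approach to $\ell_p$ norms of the scenario costs, using convex programming. Bhattacharya et al. [5] showed that the order $\log m/\log\log m$ cannot be improved unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

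## 2 The Robust $k$-Median Problem

Fix an optimal solution $F^*$, and let $\mathsf{Opt}$ be its value. Write $c_i(F)=\Phi(F\mid S_i)$, and define
$$p=\lceil\log_2(2m)\rceil,\qquad \Psi(F)=\sum_{i=1}^m c_i(F)^p .$$
Thus $p\ge1$ and $m^{1/p}\le2$. We abbreviate $(F\setminus\{f\})\cup\{v\}$ to $F-f+v$.

### 2.1 Warm Up: Uniform Metrics

This subsection is motivation only. If all nonzero distances are $1$, then $c_i(F)=|S_i\setminus F|$. Match $F\setminus F^*$ with $F^*\setminus F$, and view each pair as a swap. Each swap changes $c_i$ by $-1$, $0$ or $+1$. At most $\mathsf{Opt}$ of the swaps raise $c_i$, since such a swap closes a point of $S_i\setminus F^*$. At least $c_i(F)-\mathsf{Opt}$ of them lower it, since the changes add up to $c_i(F^*)-c_i(F)$.

So one list of swaps helps, on average, every expensive scenario at once. Taking $p$-th powers makes the expensive scenarios dominate the potential. General metrics have a similar list, but the steps have unequal sizes, and convexity is what lets us add them up.

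### 2.2 Local Search on General Metrics

> **Algorithm I: Local Search for Robust $k$-Median**
>
> 1. Start with any set $F$ of $k$ points.
> 2. While some $f\in F$ and $v\in V\setminus F$ satisfy $\Psi(F-f+v)<\left(1-\frac1{2k}\right)\Psi(F)$, replace $F$ by $F-f+v$.
> 3. Output $F$.

**Lemma 2.1 (Test Swaps).** *For every set $F$ of size $k$, there is a map $r:F^*\to F$ such that the $k$ sets $F_o=F-r(o)+o$, for $o\in F^*$, have the following property. For every client set $S$, with $c=\Phi(F\mid S)$ and $c^*=\Phi(F^*\mid S)$, there are numbers $a_o,b_o\ge0$ satisfying*
$$\Phi(F_o\mid S)\le c-b_o+a_o,\qquad \sum_o b_o=c,\qquad \sum_o a_o\le5c^*.$$

*Proof.* For $o\in F^*$, let $\eta(o)$ be a nearest point of $F$. If no other point of $F^*$ has the same image as $o$, set $r(o)=\eta(o)$. Suppose that $s$ points of $F^*$ remain. Then $|\eta(F^*)|\le(k-s)+s/2$, so at least $s/2$ points of $F$ lie outside $\eta(F^*)$. Let $r$ send the remaining points to these, at most two to each. Now $r$ is at most two-to-one, and $r(o)\ne\eta(g)$ for all distinct $o,g\in F^*$.

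The claimed property is additive over clients, so we may assume that $S=\{j\}$. Let $f\in F$ and $g\in F^*$ be nearest to $j$, at distances $c$ and $c^*$. There are three cases.

- If $o=g$, then $g\in F_o$. Take $(a_o,b_o)=(c^*,c)$.
- If $o\ne g$ and $r(o)=f$, then $\eta(g)\in F_o$, and $d(j,\eta(g))\le c^*+d(g,f)\le c+2c^*$. Take $(a_o,b_o)=(2c^*,0)$. This case occurs at most twice.
- Otherwise $f\in F_o$. Take $(a_o,b_o)=(0,0)$. ∎

**Lemma 2.2 (Telescoping).** *Let $q\ge1$, let $x_1,\dots,x_\ell\in[0,c]$, and let $a_1,\dots,a_\ell\ge0$ have sum at most $A$. Then*
$$\sum_{t=1}^\ell\big[(x_t+a_t)^q-x_t^q\big]\le(c+A)^q-c^q .$$

*Proof.* By convexity, $(x+a_t)^q-x^q$ is nondecreasing in $x\ge0$. Raise each $x_t$ to $c+a_1+\dots+a_{t-1}$, and the sum telescopes. ∎

**Theorem 2.1.** *Algorithm I runs in polynomial time, and its output $F$ satisfies $\max_i c_i(F)\le25p\cdot\mathsf{Opt}$.*

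*Proof.* Write $c_i=c_i(F)$ and $c_i^*=c_i(F^*)$, and take the sets $F_o$ from Lemma 2.1. Fix a scenario $i$, with its numbers $a_o,b_o$. The numbers $x_o=c_i-b_o$ lie in $[0,c_i]$ and sum to $(k-1)c_i$, so $\sum_o x_o^p\le(k-1)c_i^p$. Lemma 2.2 therefore gives
$$\sum_o c_i(F_o)^p\ \le\ \sum_o(x_o+a_o)^p\ \le\ (k-2)\,c_i^p+(c_i+5c_i^*)^p. \tag{2.1}$$

Every $o\in F^*$ satisfies $\Psi(F_o)\ge(1-\frac1{2k})\Psi(F)$. If $o\notin F$, this is the stopping rule, and if $o\in F$, it holds because $F_o\subseteq F$. Summing (2.1) over $i$, with $\mathbf c=(c_i)$ and $\mathbf c^*=(c_i^*)$, we get
$$\left(k-\tfrac12\right)\|\mathbf c\|_p^p\ \le\ (k-2)\|\mathbf c\|_p^p+\|\mathbf c+5\mathbf c^*\|_p^p .$$
Rearranging and using the triangle inequality,
$$(3/2)^{1/p}\,\|\mathbf c\|_p\ \le\ \|\mathbf c\|_p+5\|\mathbf c^*\|_p .$$
Since $(3/2)^{1/p}\ge1+\frac{\ln(3/2)}p\ge1+\frac2{5p}$, it follows that
$$\max_i c_i\ \le\ \|\mathbf c\|_p\ \le\ \tfrac{25}2\,p\,\|\mathbf c^*\|_p\ \le\ \tfrac{25}2\,p\,m^{1/p}\,\mathsf{Opt}\ \le\ 25p\cdot\mathsf{Opt}.$$

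For the running time, consider the current set just before a swap. Let $D>0$ be the largest distance from a client to this set, so that its potential lies in $[D^p,\ mn^pD^p]$. Each swap multiplies the potential by less than $1-\frac1{2k}$, so a given value of $D$ occurs at most $1+2k\ln(mn^p)$ times. There are at most $n^2$ values of $D$, and each iteration evaluates $\Psi$ on at most $kn$ sets. ∎

This proves Theorem 1.1.

## 3 The General Framework

Now let $\Phi(F\mid S)\ge0$ be any objective that does not increase when facilities are added to $F$. The two hypotheses of [2] concern the increments
$$\delta_i(F,x)=\Phi(F-x\mid S_i)-\Phi(F\mid S_i)\ \ge\ 0\qquad(x\in F,\ |F|>k).$$

**(P1)** The increments can be computed in polynomial time.

**(P2)** Whenever $|F^*|=k<|F|$, there is a set $Q\subseteq F$ with $|Q|\le k$ such that, for every $i$,
$$\sum_{x\in F\setminus Q}\delta_i(F,x)\le\alpha\,\Phi(F^*\mid S_i).$$

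These hypotheses speak only of closing facilities, so here we use reverse greedy, as [2] does. Lemma 2.2 again removes the need for a guess, for weights and for an exclusion rule.

### 3.1 Robust Problems

Let $q=\lceil\log_2(2mn^3)\rceil$, and let $u_i(F)=\Phi(F\mid S_i)-\Phi(V\mid S_i)\ge0$. This is the sum of the increments paid so far, so (P1) lets us maintain it.

> **Algorithm II: Reverse Greedy for Robust Location**
>
> 1. Start with $F=V$.
> 2. While $|F|>k$, delete the point $x\in F$ that minimizes $\sum_i u_i(F-x)^q$.
> 3. Output $F$.

**Theorem 3.1 (Robust Version).** *Under (P1) and (P2), Algorithm II is a $(1+2\alpha q)$-approximation for minimizing $\max_i\Phi(F\mid S_i)$.*

*Proof.* Let $F^*$ be optimal, with value $\mathsf{Opt}$. Put $A=\alpha\,\mathsf{Opt}$ and
$$U(F)=\sum_i\big(u_i(F)^q+(qA)^q\big).$$
This differs from the algorithm's objective by a constant. Consider the step at which $|F|=k+s$. Write $u_i=u_i(F)$, and take $Q$ from (P2). By Lemma 2.2,
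$$\sum_{x\in F\setminus Q}\big[u_i(F-x)^q-u_i^q\big]\le(u_i+A)^q\le\left(1+\tfrac1q\right)^q\max(u_i,qA)^q\le3\big(u_i^q+(qA)^q\big).$$
Sum over $i$, and average over the at least $s$ points of $F\setminus Q$. This shows that the step multiplies $U$ by at most $1+\frac3s\le\left(\frac{s+1}s\right)^3$.

The product of these factors over $s=1,\dots,n-k$ is at most $n^3$, and $U(V)=m(qA)^q$. So the output satisfies $u_i(F)^q\le mn^3(qA)^q\le(2qA)^q$ for every $i$. Finally, $\Phi(V\mid S_i)\le\mathsf{Opt}$ by monotonicity, so $\Phi(F\mid S_i)\le\mathsf{Opt}+2qA$. ∎

### 3.2 Stochastic Problems

Here scenario $i$ has probability $\pi_i$, and the objective is $\sum_i\pi_i\Phi(F\mid S_i)$. This case needs nothing new. For completeness we give the algorithm of [2] with the harmonic-sum argument of [7].

**Theorem 3.2 (Stochastic Version).** *Starting from $F=V$, repeatedly delete the point $x$ minimizing $\sum_i\pi_i\delta_i(F,x)$ until $|F|=k$. Under (P1) and (P2), this is a $(1+\alpha H_n)$-approximation, where $H_n=\sum_{s=1}^n1/s$.*

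*Proof.* Let $F^*$ be optimal, with expected cost $\mathsf{Opt}$. By monotonicity, the initial expected cost is at most $\mathsf{Opt}$. When $|F|=k+s$, (P2) gives
$$\sum_{x\in F\setminus Q}\ \sum_i\pi_i\,\delta_i(F,x)\le\alpha\,\mathsf{Opt}.$$
Since $|F\setminus Q|\ge s$, the step costs at most $\alpha\,\mathsf{Opt}/s$. Now sum over $s$. ∎

Theorems 3.1 and 3.2 together prove Theorem 1.2.
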